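# The Depth of Learned Robust Matrix Completion under Adaptive Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned Robust Matrix Completion (LRMC) replaces the sorting step of scaled gradient descent by one learnable soft threshold per layer. Its dimension-free linear convergence is known only for fully observed matrices. We study partial observations with outliers that may be chosen after the sampling pattern. Our question is the best worst-case local rate over all schedules whose thresholds are eventually nonincreasing and whose steps eventually lie in $(0,8/9]$. Consider an $n\times n$ matrix with Gaussian factors, rank $r=\log^a n$, and $\log^b n$ observations per row, where $a>1$ and $b>a+1$. We prove that $O(\log n)$ outliers per row and column force $n^{a/(2b)-o(1)}$ layers per digit of accuracy. If $b\ge5a$, a slowly decaying geometric schedule attains this exponent locally, for outlier fractions up to $cr^{-3/2}$. On the same instances, the sorting baseline locally needs $O(1)$ iterations per digit. For denser sampling and fewer outliers, we also prove recovery of incoherent matrices from the spectral initialization.

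## I. Introduction

Low-rank data often arrive with most entries missing and with some of the remaining entries wrong. Robust matrix completion (RMC) asks for a rank-$r$ matrix $X_\star\in\mathbb R^{n\times n}$ given
$$\Pi_\Omega Y=\Pi_\Omega(X_\star+S_\star),$$
where $\Omega$ contains each entry with probability $p$ and $S_\star$ is sparse.

Cai, Kundu, Liu and Yin [1] introduced LRMC for this task. Their baseline, ScaledGD [2], detects outliers by sorting every row and column. LRMC uses a scalar soft threshold instead, which is cheaper and can be trained. A recurrent tail then extends the trained network to arbitrary depth. The supporting theorem says that, for $p=1$ and suitable thresholds, the substitution preserves dimension-free linear convergence for every sufficiently sparse $S_\star$.

This leaves open the case for which LRMC was designed: is the substitution still free when entries are missing? We show that in the worst case it can cost a power of $n$ in depth, and we identify the power.

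### A. Related work and main contributions

Geometrically decaying thresholds go back to Netrapalli et al. [4]. Cherapanamjeri, Gupta and Jain [5] used them for RMC with sample splitting. The closest positive result is by Wang and Wei [6], who prove dimension-free entrywise convergence for singular value projection with soft thresholding. Their leave-one-out decoupling needs the outliers to be independent of $\Omega$. The sorting operator and its Frobenius-norm analysis are due to Yi et al. [3].

Without outliers, nonconvex methods now reach near-optimal and optimal sample sizes [7], [8]. Krahmer and Stöger [9] showed that nuclear norm minimization is unstable under adversarial dense noise. Our data contain no dense noise, and our subject is the speed of exact recovery.

The contributions are as follows.

1. For Gaussian factors with $r\gtrsim\log n$, we prove a depth lower bound for all schedules with a monotone threshold tail and tail steps in $(0,8/9]$. The schedule may even depend on $X_\star$ and $\Omega$.
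2. In the same model, with at least $r^5$ observations per row, we prove a local upper bound. The two exponents match in the polylogarithmic regime.
3. Under stronger sampling and sparsity conditions, we prove a recovery guarantee for LRMC with $p<1$, started from its own initialization.
4. We show that the sorting baseline keeps a dimension-free local rate on the instances of item 1 with outlier fraction at most $c/r$.

### B. Notation

Put $d=np$ and $D=\log n/\log d$. We view $\Omega$ as a bipartite graph on the $2n$ rows and columns, and write $x\sim y$ for its edges.

The compact SVD of $X_\star$ is $U\Sigma V^\top$. The rows of $U,V$ are $u_i,v_j$, and $\kappa=\sigma_1/\sigma_r$. Let $P_U=UU^\top$ and $P_V=VV^\top$, and let $P_T$ project onto $T=\{aV^\top+Ub^\top\}$. Define
$$\mathcal A Z=ZP_V+P_UZ,\qquad \mathcal D=p^{-1}\Pi_\Omega-I .$$
Then $\mathcal A=\mathcal AP_T$, and $\mathcal A$ is self-adjoint on $T$ with eigenvalues $1$ and $2$.

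For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise norms, and $\|\cdot\|_{2,q}$ is the $\ell_q$ norm of the row lengths. Euclidean length is $|\cdot|$. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $n$ is sufficiently large.

## II. The Learned Approach

### A. Iterative updates

Let $\mathcal S_\zeta$ be soft thresholding and $\operatorname{clip}_\zeta(t)=t-\mathcal S_\zeta(t)$. Given $X_k=L_kR_k^\top$, a layer computes
$$S_{k+1}=\mathcal S_{\zeta_{k+1}}(\Pi_\Omega(Y-X_k)),$$
$$G=p^{-1}\Pi_\Omega(X_k+S_{k+1}-Y)=p^{-1}\operatorname{clip}_{\zeta_{k+1}}(\Pi_\Omega(X_k-Y)),$$
$$L_{k+1}=L_k-\eta GR_k(R_k^\top R_k)^{-1},\qquad R_{k+1}=R_k-\eta G^\top L_k(L_k^\top L_k)^{-1},$$
where $\eta=\eta_{k+1}$. Multiplying the factors gives
$$X_{k+1}=X_k-\eta\,(GP_{V_k}+P_{U_k}G)+\eta^2GX_k^\dagger G. \tag{1}$$
Here $P_{U_k}$ and $P_{V_k}$ project onto the column and row spaces of $X_k$.

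### B. Initialization

The spectral initialization takes $S_0=\mathcal S_{\zeta_0}(\Pi_\Omega Y)$. It then lets $X_0$ be a best rank-$r$ approximation of $p^{-1}\Pi_\Omega(Y-S_0)$.

### C. Depth

Let $\mathcal O_\alpha$ be the set of matrices supported on $\Omega$ with at most $\alpha d$ nonzero entries in each row and column.

A schedule $(\zeta_k,\eta_k)_{k\ge1}$ is **admissible** if every $\zeta_k$ is positive and, for all large $k$,
$$\zeta_{k+1}\le\zeta_k,\qquad 0<\eta_k\le 8/9 .$$
It may depend on $X_\star$, $\Omega$ and $\alpha$, but not on $S_\star$.

A schedule has **local rate** $\phi\in(0,1)$ if $\|X_k-X_\star\|_\infty=O(\phi^k)$ uniformly over $S_\star\in\mathcal O_\alpha$ and over rank-$r$ starting points in some neighborhood of $X_\star$. Define
$$N_\star(\alpha)=\inf\Big\{\frac1{1-\phi}:\ \text{some admissible schedule has local rate }\phi\Big\}.$$
For slow rates, this is up to a constant the least number of layers per digit of accuracy.

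## III. Theoretical Results

**Assumption 1 (Incoherence).** $\|U\|_{2,\infty},\|V\|_{2,\infty}\le\nu:=\sqrt{\mu r/n}$.

**Assumption 2 (Bernoulli sampling).** Entries are observed independently of each other and of $X_\star$, and $d\ge C\mu r\log n$.

**Assumption 3 (Adaptive outliers).** $S_\star$ is an arbitrary element of $\mathcal O_\alpha$, where $0<\alpha\le1$.

In the **Gaussian model**, $X_\star=L_\star R_\star^\top$ has independent standard Gaussian factors, as in the synthetic experiments of [1], and
$$r\ge C\log n,\qquad Cr\log n\le d\le\sqrt n .$$
With probability $1-n^{-5}$, both factors have row lengths in $[0.9,1.1]\sqrt r$ and singular values in $[0.995,1.005]\sqrt n$ [16]. Hence we may take $\mu=2$ and $\kappa\le2$. For a large absolute constant $C_1$, put
$$\Gamma_-=\Big(\frac r{220\log d}\Big)^{D/2},\qquad \Gamma_+=(C_1r)^{D/2}.$$

**Theorem 1 (Optimal depth).** *In the Gaussian model, the following hold with probability at least $1-Cr^{-1/2}$.*

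*(a) If $\alpha d\ge C\log n$, then $N_\star(\alpha)\ge c\,\alpha r^{-5/2}\,\Gamma_-$.*

*(b) If $d\ge r^5$ and $\alpha\le cr^{-3/2}$, then $N_\star(\alpha)\le C(1+\alpha r^{9/2}\,\Gamma_+)$.*

Take $r=\lceil\log^an\rceil$ and $d=\log^bn$, with $a>1$ and $b\ge5a$. Theorem 1 gives
$$N_\star(\alpha)=n^{a/(2b)+o(1)}\qquad\text{for}\qquad \frac{C\log n}d\le\alpha\le \frac c{r^{3/2}} .$$
The lower bound needs only $b>a+1$, so its exponent can be arbitrarily close to $1/2$.

When the outlier fraction is small enough, a dimension-free guarantee survives.

**Theorem 2 (Guaranteed recovery).** *Under Assumptions 1–3, let $\Gamma=(C_1\mu r\kappa^2)^{D/2}$ and suppose that*
$$d\ge C\kappa^4\mu^3r^4\,\Gamma^2\log n,\qquad \alpha\le \frac c{\kappa^2\mu^2r^{5/2}\,\Gamma}.$$
*Run LRMC from the spectral initialization with $\eta_k\in[1/4,8/9]$ and any thresholds satisfying*
$$\|X_\star\|_\infty\le\zeta_0\le\mu r\sigma_1/n,\qquad \|X_k-X_\star\|_\infty\le\zeta_{k+1}\le0.9^k\sigma_r/n .$$
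*With probability at least $1-n^{-5}$, for all $S_\star\in\mathcal O_\alpha$ and all $k$,*
$$\|X_k-X_\star\|_\infty\le0.9^k\sigma_r/(2n),\qquad \operatorname{supp}S_k\subseteq\operatorname{supp}S_\star .$$

The lower endpoints are the oracle thresholds of [1]. The upper endpoints form a geometric schedule that does not depend on $S_\star$.

**Corollary 3.** *In the Gaussian model, let $\Gamma=(8C_1r)^{D/2}$ and $d\ge Cr^4\Gamma^2\log n$. Run LRMC as in Theorem 2 with $\zeta_{k+1}=0.9^k\sigma_r/n$. With probability at least $1-Cr^{-1/2}$:*

- *if $\alpha\le cr^{-5/2}/\Gamma$, it converges to $X_\star$ for every $S_\star\in\mathcal O_\alpha$;*
- *if $\alpha\ge Cr^{5/2}/\Gamma_-$, it fails to converge to $X_\star$ for some $S_\star\in\mathcal O_\alpha$.*

Both boundaries equal $r^{-(1+o(1))D/2}$ when $D\to\infty$ and $\log\log d=o(\log r)$.

In the baseline, $S_{k+1}$ instead keeps those entries of $\Pi_\Omega(Y-X_k)$ that are among the $2\lfloor\alpha d\rfloor$ largest in magnitude in both their row and their column. The next statement is a local version of the arguments in [2], [3].

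**Proposition 4.** *Under Assumptions 1–3 with $\alpha\le c/(\mu r)$, the baseline with $\eta=1/2$ has local rate $0.6$ with probability at least $1-n^{-5}$.*

**Technical innovation.** The lower bound uses outliers that are too small to be thresholded for a long time. During that time, the iterates settle at a least-squares fit with small residuals and one very inaccurate entry. A layer moves any entry by only $O(\mu r\zeta_k)$, so quickly decaying thresholds cannot repair the damage.

The upper bound must allow clean entries to be flagged as outliers. We control this with two coupled potentials: the Huber objective and a high moment of the row errors.

## IV. Parameter Learning

The recurrent tail of [1] multiplies thresholds and steps by fixed factors below one. If its thresholds and tail steps are positive, it is admissible, however many layers are trained individually. Theorem 1(a) therefore applies to every such outcome of training.

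The oracle rule $\zeta_{k+1}=\|X_k-X_\star\|_\infty$ depends on $S_\star$, so it needs a separate argument.

**Proposition 5.** *On the event of Theorem 1, let $\alpha d\ge C\log n$ and $\alpha\ge40r^{3/2}/\Gamma_-$. Then every neighborhood of $X_\star$ contains a matrix $X\ne X_\star$ that, for some $S_\star\in\mathcal O_\alpha$, is a fixed point of LRMC with the oracle rule and any step size.*

These are worst-case statements. They do not conflict with the experiments of [1], whose synthetic outliers are random.

## V. Proofs

### A. Proof of Theorem 1

Define
$$K=\max\{\|H\|_\infty:\ H\in T,\ \|\Pi_\Omega H\|_\infty\le1\}.$$
We use two theorems and a lemma, all proved below. The events they refer to are given in Lemmas 9 and 12.

**Theorem 6 (Obstruction).** *Work on the event of Lemma 9. Let $\alpha d\ge C\log n$, $B=\alpha K/(1000\mu r)$ and $0<\phi<1-1/B$. Fix an admissible schedule with $\sum\eta_k=\infty$, and an initialization that is Lipschitz in the data near $\Pi_\Omega X_\star$. Suppose that the run with $S_\star=0$ converges to $X_\star$ and satisfies*
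$$\|\Pi_\Omega(X_k-X_\star)\|_\infty\le\zeta_{k+1}/2\quad\text{for all large }k. \tag{2}$$
*Then:*

*(i) If $\zeta_k=O(\phi^k)$, the iterates fail to converge to $X_\star$ for some $S_\star\in\mathcal O_\alpha$.*

*(ii) In every case, $\sup_{S_\star\in\mathcal O_\alpha}\|X_k-X_\star\|_\infty$ is not $O(\phi^k)$.*

**Theorem 7 (Local linear convergence).** *In the Gaussian model, work on the events of Lemmas 9 and 12, with $d\ge r^5$ and $\alpha\le cr^{-3/2}$. Put $M=1+C\alpha r^{9/2}\Gamma_+$ and $\lambda=10^{-4}/M$. Take*
$$\eta_k=\tfrac12,\qquad \zeta_{k+1}=(1-\lambda)^k\zeta_1,\qquad 0<\zeta_1\le\alpha^2n^{-C}\sigma_r .$$
*If $X_0$ has rank $r$ and $\|X_0-X_\star\|_F\le\alpha^2\zeta_1$, then $\|X_k-X_\star\|_\infty\le2M\zeta_{k+1}$ for all $k$ and all $S_\star\in\mathcal O_\alpha$.*

**Lemma 8.** *In the Gaussian model, $K\ge\Gamma_-/(2r^{3/2})$ with probability at least $1-C/d$.*

*Proof of Theorem 1.* Part (b) follows from Theorem 7.

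For (a), start at $X_0=X_\star$. The run without outliers is then constant, so (2) holds. If $\sum\eta_k=\infty$, Theorem 6(ii) excludes every local rate below $1-1/B$. The same conclusion for summable steps is proved at the end of Section V-C. Hence $N_\star(\alpha)\ge B$, and Lemma 8 completes the proof. ∎

*Proof of Corollary 3.* The first claim is Theorem 2. That theorem also gives (2) for the run without outliers. Its proof shows that the initial SVD has a gap after the $r$-th singular value, so the initialization is locally Lipschitz. The hypotheses of the second claim give $B>10$ and $\alpha d\ge C\log n$. Apply Theorem 6(i) with $\phi=0.9$. ∎

### B. Auxiliary lemmas

For a vector $t$ indexed by the vertices, put $(\mathcal Qt)_x=(d^{-1}\sum_{y\sim x}t_y^2)^{1/2}$.

**Lemma 9.** *Under Assumptions 1–2, let $\delta=C\sqrt{\mu r\log n/d}\le10^{-3}$. With probability at least $1-n^{-5}$:*

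1. *All degrees lie in $[0.9d,2d]$.*
2. *$\|p^{-1}\sum_{j\sim i}v_jv_j^\top-I\|_2\le\delta$ for every row $i$, and likewise for columns.*
3. *$\|P_T\mathcal DP_T\|\le\delta$ and $\|\mathcal DX_\star\|_2\le\delta\sigma_1$.*
4. *For all $q\ge4$ and all $t$,*
$$\|\mathcal Qt\|_q\le C\big(n^{1/q-1/2}\|t\|_2+d^{-1/q}\|t\|_q\big). \tag{3}$$

*Proof.* Items 1–3 are standard applications of the Chernoff and matrix Bernstein inequalities [13], [14].

For item 4, let $\Delta$ be the centered adjacency matrix divided by $d$. For a graph with independent edges of probability at most $d/n$ and $d\ge\log n$, one has $\|\Delta\|_{2\to2}\le Cd^{-1/2}$ with probability $1-n^{-10}$ [15, Theorem 5.2]. Item 1 gives $\|\Delta\|_{\infty\to\infty}\le3$. By Riesz–Thorin, $\|\Delta\|_{q/2\to q/2}\le Cd^{-2/q}$. Now use
$$(\mathcal Qt)_x^2\le\|t\|_2^2/n+|(\Delta t^2)_x| .\qquad∎$$

**Lemma 10.** *Let $X=X_\star+E$ have rank at most $r$, with $f:=\|P_TE\|_F\le\sigma_r/2$. Put*
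$$a=(I-P_U)EV,\qquad b=(I-P_V)E^\top U,\qquad \widehat\Sigma=U^\top XV .$$
*Then $X$ has rank $r$, both $\|\widehat\Sigma^{-1}\|_2$ and $\|X^\dagger\|_2$ are at most $2/\sigma_r$, and*
$$E=P_TE+a\widehat\Sigma^{-1}b^\top,\qquad P_{V_X}-P_V=b\widehat\Sigma^{-\top}N_1+VN_2,$$
*where $\|N_1\|_2\le1$ and $\|N_2\|_F\le2f/\sigma_r$. The symmetric statement holds for $P_{U_X}$.*

*Proof.* We have $\sigma_r(X)\ge\sigma_r(\widehat\Sigma)\ge\sigma_r-f$. Hence $X=XV\widehat\Sigma^{-1}U^\top X$, which gives the formula for $E$.

The row space of $X$ is spanned by $V+Z$, where $Z=b\widehat\Sigma^{-\top}$ and $V^\top Z=0$. Take $N_1=(I+Z^\top Z)^{-1}(V+Z)^\top$ and $N_2=N_1-V^\top$. Then $N_1N_1^\top\preceq I$ and $N_2N_2^\top=Z^\top Z(I+Z^\top Z)^{-1}$. ∎

In particular, $P_T(X-X_\star)$ is a smooth coordinate on the rank-$r$ matrices near $X_\star$.

*Proof of Lemma 8.* We build an approximate infinitesimal motion, in the rigidity language of Singer and Cucuringu [10]. Let $\xi_x$ be the Gaussian factor row at vertex $x$. Any vectors $h_x\in\mathbb R^r$ define an element of $T$ by
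$$H_{xy}=\langle h_x,\xi_y\rangle+\langle\xi_x,h_y\rangle .$$

**Construction.** Fix a row $o$. Let $\mathcal B_j$ be the set of vertices at distance $j$ from $o$, and put $m=\lfloor D\rfloor-2\ge0$. Set $h_o=\xi_o$.

For $j<m$ and $y\in\mathcal B_{j+1}$, let $\mathcal P_y$ be the set of neighbors of $y$ in $\mathcal B_j$. Let $h_y$ be the shortest solution of
$$\langle\xi_x,h_y\rangle=-\langle h_x,\xi_y\rangle,\qquad x\in\mathcal P_y,$$
provided the Gram matrix of $(\xi_x)_{x\in\mathcal P_y}$ is at least $(r/4)I$. Otherwise call $y$ *bad* and set $h_y=0$. Set $h=0$ beyond level $m$. In all cases,
$$|h_y|^2\le\frac4r\sum_{x\in\mathcal P_y}\langle h_x,\xi_y\rangle^2 . \tag{4}$$

**No vertex is bad.** Since $\mathbb E|\mathcal B_j|\le d^j$, with probability $1-C/d$ we have
$$|\mathcal B_j|\le n/d^2\quad(j<m),\qquad \sum_{j\le m}|\mathcal B_j|\le n/d .$$
Given a level with $|\mathcal B_j|\le n/d^2$, an unexplored vertex has at least $i$ neighbors in it with probability at most $d^{-i}$. Thus, up to probability $n^{-5}$, every $|\mathcal P_y|$ is at most $1+\log n$.

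The graph is independent of the $\xi_x$, and $r\ge C\log n$. The Gaussian smallest singular value bound [16] shows that each such $y$ is bad with probability at most $e^{-cr}$. A union bound excludes all bad vertices. Then $H$ vanishes on every edge except those from $\mathcal B_m$ to $\mathcal B_{m+1}$.

**Decay.** Put $s=\log d$, $\beta=\sqrt{220s/r}\le1$ and $Z_j=\sum_{x\in\mathcal B_j}|h_x|^s$. Condition on the exploration and the Gaussian rows through level $j$. The edges from $\mathcal B_j$ to unexplored vertices are fresh, as are the Gaussian rows of those vertices.

If $|\mathcal B_j|\le n/d^2$ and $N\sim\operatorname{Bin}(|\mathcal B_j|,p)$, then
$$\mathbb E(1+N)^{s/2}\le\mathbb E\,2^{Ns/2}\le\exp(2^{s/2}/d)\le e .$$
A standard Gaussian has $s$-th absolute moment at most $s^{s/2}$. By (4) and Hölder's inequality, the conditional mean of $Z_{j+1}$ is at most
$$e\,d\,(4s/r)^{s/2}Z_j\le\beta^sZ_j .$$
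Likewise, the sum of $|H_{xy}|^s$ over the edges from $\mathcal B_m$ to $\mathcal B_{m+1}$ has conditional mean at most $ds^{s/2}Z_m$.

Iterate these bounds, keeping the indicators of the level-size conditions, and apply Markov's inequality. Except with probability $C/d$,
$$\|\Pi_\Omega H\|_\infty\le e^2\sqrt s\,\beta^m|\xi_o|\le r\beta^{m+1}\le r^2\beta^D=r^2/\Gamma_- .$$

**A large entry.** Except with probability $e^{-cn}$, more than $n/4$ columns $y$ satisfy $|\langle\xi_o,\xi_y\rangle|\ge|\xi_o|$. One of them lies outside $\mathcal B_0\cup\dots\cup\mathcal B_m$. For that column, $|H_{oy}|\ge\sqrt r/2$. ∎

The next lemma turns a dense perturbation into sparse outliers by randomized rounding [12].

**Lemma 11.** *On the event of Lemma 9, let $\alpha d\ge C\log n$. There are $S^\circ\in\mathcal O_\alpha$ and $H^\circ\in T$ such that*
$$P_T\Pi_\Omega(H^\circ-S^\circ)=0,\qquad \|\Pi_\Omega(H^\circ-S^\circ)\|_\infty\le2,\qquad \|H^\circ\|_\infty\ge\frac{\alpha K}4-\frac12 .$$

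*Proof.* Let $H$ attain $K$. Independently for $e\in\Omega$, put $S^\circ_e=\operatorname{sign}H_e$ with probability $\alpha|H_e|/4$, and $S^\circ_e=0$ otherwise. A given row or column has more than $\alpha d$ nonzero entries with probability at most $e^{-\alpha d/6}$.

Let $H^\circ=(P_T\Pi_\Omega P_T)^{-1}P_TS^\circ$, so that $\mathbb EH^\circ=\alpha H/4$. Each entry has the form $H^\circ_{ij}=\sum_ec_eS^\circ_e$. With $Z=P_T(e_ie_j^\top)$,
$$\sum_ec_e^2=\langle Z,(P_T\Pi_\Omega P_T)^{-1}Z\rangle\le3\mu r/d .$$
By Hoeffding's inequality, $\|H^\circ-\alpha H/4\|_\infty\le1/2$ except with probability $2n^2e^{-d/(6\mu r)}$. Some outcome therefore has all the required properties. ∎

### C. Proof of the obstruction

*Proof of Theorem 6.* Let $X_k$ be the run without outliers, and let $X_k^\varepsilon$ be the run with $S_\star=\varepsilon S^\circ$. Write $x_k,x_k^\varepsilon\in T$ for their coordinates. Neighborhoods and auxiliary constants in this proof may depend on the instance and the schedule, but not on $\varepsilon$.

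**A layer without thresholding.** Let $\mathcal L=\mathcal Ap^{-1}\Pi_\Omega$ on $T$. For $0<\eta\le8/9$,
$$\|I-\eta\mathcal L\|\le\max\{1-\eta,|1-2\eta|\}+2\eta\delta\le1-\eta/5 .$$
If nothing is clipped, (1) reads
$$x\mapsto x-\eta f_1(x,\varepsilon)+\eta^2f_2(x,\varepsilon),$$
where $f_1,f_2$ are smooth and vanish at the origin. We have $Df_2(0)=0$, and Lemma 11 gives
$$Df_1(0)[x,\varepsilon]=\mathcal L(x-\varepsilon H^\circ). \tag{5}$$

Put $\gamma=0.01/(1+\|H^\circ\|_F)$. Choose a ball around the origin on which the derivatives of $f_1$, of $f_2$ and of the inverse coordinate map stay within $\gamma/2$ of their values at the origin. Choose $k_0$ so that, for $k\ge k_0$, the point $x_k$ lies in the ball of half the radius, and both (2) and the tail conditions on the schedule hold.

Let $u_k=(x_k^\varepsilon-x_k)/\varepsilon-H^\circ$. Finitely many layers depend on the data in a locally Lipschitz way. Thus $\|u_{k_0}\|_F\le M_0$ for some $M_0$ and all small $\varepsilon$.

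As long as the perturbed run stays in the ball and is not clipped, the mean value theorem gives
$$\begin{aligned}\|u_{k+1}\|_F&\le(1-\tfrac\eta5)\|u_k\|_F+\gamma\eta\,(\|u_k\|_F+\|H^\circ\|_F+1)\\&\le(1-\tfrac\eta{10})\|u_k\|_F+\tfrac\eta{100}.\end{aligned}$$
Put $\pi_k=\prod_{k_0<j\le k}(1-\eta_j/10)$. Then $\|u_k\|_F\le M_0\pi_k+0.1$. For small $\varepsilon$ this keeps the run in the ball, and it gives
$$\|X_k^\varepsilon-X_k-\varepsilon H^\circ\|_F\le\varepsilon\,(2M_0\pi_k+\tfrac12). \tag{6}$$
Since $\sum\eta_k=\infty$, we can fix $k_1\ge k_0$ with $M_0\pi_{k_1}\le1/4$.

**The outliers stay hidden.** By (2), (6) and Lemma 11, the observed residuals of $X_k^\varepsilon$ are at most
$$\zeta_{k+1}/2+\varepsilon\,(\tfrac52+2M_0\pi_k).$$
For $k_0\le k<k_1$, this is at most $\zeta_{k+1}$ once $\varepsilon\le\varepsilon_0$, for a fixed small $\varepsilon_0$. For $k\ge k_1$, it is at most $\zeta_{k+1}/2+3\varepsilon$.

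Given $t\ge k_1$, take $\varepsilon=\varepsilon_t:=\min\{\varepsilon_0,\zeta_t/6\}$. The thresholds are nonincreasing, so by induction nothing is clipped in layers $k_0+1,\dots,t$. Since $\alpha K>1000$, (6) yields
$$\|X_t^{\varepsilon_t}-X_t\|_\infty\ge\varepsilon_t\Big(\frac{\alpha K}4-\frac32\Big)\ge\frac{\alpha K\varepsilon_t}8 . \tag{7}$$

**The remaining layers cannot repair the error.** Every row and column of $G$ has $\ell_1$ norm at most $2n\zeta_{k+1}$. Near $X_\star$, the entries of $P_{U_k}$ and $P_{V_k}$ are at most $2\mu r/n$ in magnitude. Hence, near $X_\star$ and for small thresholds, (1) gives
$$\|X_{k+1}-X_k\|_\infty\le9\mu r\zeta_{k+1}\quad\text{for any data.} \tag{8}$$

Suppose that $\zeta_k=O(\phi^k)$, and put $Z_t=\sum_{j\ge t}\zeta_j$. As $t\to\infty$, both $X_t$ and $X_t^{\varepsilon_t}$ tend to $X_\star$, and $Z_t\to0$. For large $t$, induction therefore shows that (8) holds in all later layers of both runs.

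If every run converged to $X_\star$, then (7) and (8) would give
$$\alpha K\zeta_t/48\le18\mu rZ_{t+1}\quad\text{for all large }t .$$
Thus $Z_{t+1}\ge B(Z_t-Z_{t+1})$, and so $Z_{t+1}\ge(1-1/B)Z_t$. This contradicts $Z_t=O(\phi^t)$ and proves (i).

By (7), the worst-case error at layer $t$ is at least $\varepsilon_t$. If that error were $O(\phi^t)$, then $\zeta_t=O(\phi^t)$, and (i) would give a contradiction. This proves (ii). ∎

**Summable steps in Theorem 1(a).** Suppose an admissible schedule with summable steps has a local rate. Take $S_\star=0$. For a constant $C'$ depending on the instance, and for all large $k$ uniformly in the starting point,
$$\|X_{k+1}-X_\star\|_F\ge(1-C'\eta_{k+1})\|X_k-X_\star\|_F .$$
The tail product of these factors is positive. Convergence therefore forces $X_{k_0}=X_\star$ for one large $k_0$ and all starting points near $X_\star$. Differentiating at $X_\star$ gives $\prod_{k\le k_0}(I-\eta_k\mathcal L)=0$.

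Now run the preceding proof from $X_0=X_\star$. By (5),
$$u_{k_0}\to-\prod_{k\le k_0}(I-\eta_k\mathcal L)H^\circ=0\qquad(\varepsilon\to0).$$
We may thus take $M_0=1/4$ and $k_1=k_0$. Divergence of $\sum\eta_k$ was used nowhere else, so (ii) holds again. ∎

### D. Proof of local linear convergence

Let $g_x$ be $\sqrt n$ times the row of $U$ or $V$ at vertex $x$, so that $|g_x|^2\le2r$. Represent $H\in T$ by the rows $z_x$ of the two matrices
$$n^{-1/2}(I-\tfrac12P_U)HV,\qquad n^{-1/2}(I-\tfrac12P_V)H^\top U .$$
Write $\|z\|^2=\sum_x|z_x|^2$. Direct calculation gives
$$H_{xy}=\langle z_x,g_y\rangle+\langle g_x,z_y\rangle,\qquad n\|z\|^2\le\|H\|_F^2\le2n\|z\|^2 .$$
It also shows that $\mathcal AG$ has coordinates $n^{-1/2}(GV,G^\top U)$. By Lemma 9,
$$0.99\|z\|^2\le d^{-1}\|\Pi_\Omega H\|_F^2\le2.02\|z\|^2 . \tag{9}$$

**Lemma 12.** *In the Gaussian model with $d\ge r^5$, the following hold with probability at least $1-Cr^{-1/2}$.*

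*(a) For every vertex $x$ and unit vector $e$, at least $d/2$ neighbors $y$ of $x$ satisfy $|\langle e,g_y\rangle|\ge1/2$.*

*(b) For every $H\in T$, $\ \sum_x|z_x|\le8r\,d^{-1}\|\Pi_\Omega H\|_1$.*

*Proof.* (a) On each side of the graph, $g_y=W\xi_y$ for a matrix $W$ with singular values in $[0.99,1.01]$. A standard Gaussian exceeds $0.51$ in magnitude with probability above $0.6$. Condition on $\Omega$ and apply the VC inequality for half-spaces [16]. Except with probability $e^{-cd}$, the fraction of neighbors with $|\langle e,\xi_y\rangle|\ge0.51$ is at least $0.56$, uniformly over unit $e$. Use the degree bound and take a union bound over $x$.

(b) The columns of $P_U$ and $P_V$ have $\ell_1$ norm at most $\sqrt{2r}$. The definition of $z$ therefore gives $\sum|z_x|\le4r\|H\|_1/n$.

Condition on the factors. Symmetrization with signs $\epsilon_{xy}$, the contraction principle [17] and Bernstein's inequality give
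$$\mathbb E\sup_{\sum|z_x|\le1}\Big|\frac{\|\Pi_\Omega H\|_1}d-\frac{\|H\|_1}n\Big|\le4\,\mathbb E\max_x\Big|\frac1d\sum_{y\sim x}\epsilon_{xy}g_y\Big|\le C\sqrt{\frac{r\log n}d}\le Cr^{-3/2}.$$
By Markov's inequality, the supremum is at most $1/(8r)$ with the stated probability. ∎

*Proof of Theorem 7.* We use the familiar link between soft thresholding and the Huber loss; see, for example, [11]. Let $\ell$ be the Huber function, with $\ell(0)=0$ and $\ell'=\operatorname{clip}_1$. Put $\chi(u)=u\ell'(u)=\min\{u^2,|u|\}$.

We measure everything in units of the current threshold. Let $z$ represent $H=P_T(X_k-X_\star)/\zeta_{k+1}$, and put $s=S_\star/\zeta_{k+1}$ and $t_x=|z_x|$. Define
$$F_s(z)=\frac1d\sum_\Omega\big[\ell(H_{xy}-s_{xy})-\ell(s_{xy})\big],\qquad \mathcal E(z)=\frac1d\sum_\Omega\ell(H_{xy}).$$
Define $q\ge4$ by $d^{1/q}=\sqrt{C_1r}$, so that $n^{1/q}=\Gamma_+$. Put
$$\psi(t)=t^q+t^{q+1},\qquad \tau=200\alpha r^{3/2}\le\tfrac1{2000},\qquad Q=C_3r^{5/2}\tau\,\Gamma_+,\qquad M=1+6\sqrt r\,Q .$$
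We prove by induction that
$$F_s(z)\le n\tau^2,\qquad \Psi(z):=\sum_x\psi(t_x)\le2\psi(Q). \tag{10}$$

Lemma 9 shows that $F_s$ is $3\sqrt n$-Lipschitz. Initially $\|z\|\le\alpha^2/\sqrt n$, so (10) holds for $k=0$.

Assume (10). Then $t_x\le2Q\le M$ and $\|H\|_\infty\le M$. By (1) and Lemma 10, the next state is
$$z^+=\frac{\tilde z}{1-\lambda}+e,\qquad \tilde z=z-\tfrac12\nabla F_s(z),\qquad s^+=\frac s{1-\lambda}. \tag{11}$$
Here $e$ collects the second-order terms, so $\|e\|\le n^{O(1)}\zeta_{k+1}/\sigma_r$. The bound on $\zeta_1$ makes $\|e\|\le\tau^2/(1000M)$. By Lemma 10, it also gives $\|X_k-X_\star\|_\infty\le2M\zeta_{k+1}$. It remains to propagate (10).

**Bound of the objective.** Since $\tau|u|\le\ell(u)+\tau^2/2$,
$$\tau d^{-1}\|\Pi_\Omega H\|_1\le\mathcal E+n\tau^2 .$$
Sparsity and Lemma 12(b) then give, for every $z$,
$$|F_s-\mathcal E|\le\frac2d\sum_{\operatorname{supp}s}|H_{xy}|\le2\alpha\sqrt{2r}\,\|t\|_1\le\frac{\mathcal E+n\tau^2}8 . \tag{12}$$
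Also $u^2\le2M\ell(u)$ for $|u|\le M$. Combining these facts with (9) and (10),
$$\mathcal E\le2n\tau^2,\qquad \|t\|_1\le24rn\tau,\qquad \|z\|^2\le5Mn\tau^2 . \tag{13}$$

The function $F_s$ is convex, vanishes at $0$, and has a $2.02$-Lipschitz gradient. Therefore
$$F_s(\tilde z)\le F_s(z)-\tfrac15\|\nabla F_s(z)\|^2,\qquad F_s(z)\le\|\nabla F_s(z)\|\,\|z\| .$$
Treating the cases $F_s(z)\ge n\tau^2/2$ and $F_s(z)<n\tau^2/2$ separately, we get
$$F_s(\tilde z)\le n\tau^2\Big(1-\frac1{100M}\Big).$$
In particular, $\mathcal E(\tilde z)\le2n\tau^2$ by (12).

Next consider the rescaling in (11). The function $\chi$ is $2$-Lipschitz and satisfies $\chi\le2\ell$. For $1\le v\le2$, (12) gives
$$\frac{\partial}{\partial v}F_{vs}(v\tilde z)=\frac1{vd}\sum_\Omega\big[\chi(v(\tilde H_{xy}-s_{xy}))-\chi(vs_{xy})\big]\le4\mathcal E(\tilde z)+\frac{\mathcal E(\tilde z)+n\tau^2}8\le9n\tau^2 .$$
Rescaling thus adds at most $18\lambda n\tau^2$, and $e$ adds at most $3\sqrt n\|e\|$. Their sum is below $n\tau^2/(100M)$. Hence $F_{s^+}(z^+)\le n\tau^2$.

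**Bound for one vertex.** Fix $x$. For $y\sim x$, put $\beta_y=\langle g_x,z_y\rangle$ and $c_y=\operatorname{clip}_1(H_{xy})$. Define
$$R_x=\tau+\Big(\frac1d\sum_{y\sim x}\beta_y^2\Big)^{1/2},\qquad \gamma_x=\frac1d\sum_{y\sim x}c_yg_y,\qquad \Theta_x=\frac1d\sum_{y\sim x}\chi(H_{xy}).$$
Sparsity gives $|\tilde z_x-(z_x-\gamma_x/2)|\le\alpha\sqrt{2r}\le\tau/100$. Lemma 9 gives
$$|\gamma_x|^2\le\frac{1.01}d\sum_yc_y^2,\qquad \frac1d\sum_yc_y^2\le\min\{\Theta_x,\ 2,\ (1.01t_x+R_x)^2\}. \tag{14}$$

*Case $t_x\ge2000R_x$.* At most $d/4$ neighbors have $|\beta_y|>t_x/4$. By Lemma 12(a), at least $d/4$ neighbors have $|H_{xy}|\ge t_x/4$. Thus $\Theta_x\ge\chi(t_x)/64$.

Since $\langle z_x,\gamma_x\rangle=\Theta_x-d^{-1}\sum c_y\beta_y$, the Cauchy–Schwarz inequality and (14) yield
$$|z_x-\tfrac12\gamma_x|^2\le t_x^2-0.74\,\Theta_x+\frac{\chi(t_x)}{1000}\le t_x^2-\frac{\chi(t_x)}{100}.$$
This step shortens $z_x$ by at least $\min\{t_x,1\}/200$. The outliers and $e$ add at most $\tau\le\min\{t_x,1\}/2000$. Rescaling adds at most $2\lambda t_x\le\min\{t_x,1\}/5000$. Hence
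$$t_x^+\le t_x-\min\{t_x,1\}/300 .$$
Because $\psi(t)/t$ is increasing, $\psi(t_x^+)\le\psi(t_x)-t_x^q/300$.

*Case $t_x<2000R_x$.* Here (14) gives $t_x^+\le t_x+C\min\{R_x,1\}$. The increase of $\psi$ is at most
$$C\min\{R_x,1\}\,\psi'(CR_x)\le(C'R_x)^q$$
for an absolute constant $C'$.

In both cases, for an absolute constant $C_2$ independent of $C_1$ and $C_3$,
$$\psi(t_x^+)-\psi(t_x)\le-t_x^q/300+(C_2R_x)^q . \tag{15}$$

**Summation over the graph.** Hölder's and Young's inequalities give, for $q\ge4$ and $\epsilon>0$,
$$n^{1/q-1/2}\|t\|_2\le C\big(\epsilon\|t\|_q+\epsilon^{-2}n^{1/q-1}\|t\|_1\big).$$
Take $\epsilon=d^{-1/q}=(C_1r)^{-1/2}$. Since $R_x\le\tau+\sqrt{2r}\,(\mathcal Qt)_x$, (3) and (13) give
$$\|R\|_q\le CC_1^{-1/2}\|t\|_q+CC_1r^{5/2}\tau\,\Gamma_+ .$$
Choose $C_1$ and then $C_3$ large enough that $C_2\|R\|_q\le\max\{\|t\|_q,Q\}/20$. Summing (15),
$$\Psi(z^+)\le\Psi(z)-\|t\|_q^q/300+20^{-q}\max\{\|t\|_q,Q\}^q .$$
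If $\|t\|_q\ge Q$, then $\Psi$ does not increase. Otherwise $\Psi(z)\le\psi(\|t\|_q)\le\psi(Q)$, and so $\Psi(z^+)\le\psi(Q)+Q^q\le2\psi(Q)$. This closes the induction. ∎

### E. Proof of guaranteed recovery

Now define $q\ge4$ by $d^{1/q}=\sqrt{C_1\mu r}\,\kappa$, so that $n^{1/q}=\Gamma$. Put $\Lambda=\nu\Gamma$, which bounds $\|U\|_{2,q}$ and $\|V\|_{2,q}$. For a large constant $A$ and a small constant $c_0$, define
$$\rho(E)=\|EV\|_{2,q}+\|E^\top U\|_{2,q}+A\Lambda\|P_TE\|_F,\qquad \bar\rho=\frac{c_0\sigma_r}{n\nu}.$$
Write $\rho=\rho(E)$. In the setting of Lemma 10, $\|a\|_{2,q}$ and $\|b\|_{2,q}$ are at most $\rho$, and
$$\|P_{V_X}-P_V\|_{2,q}\le2\rho/\sigma_r,\qquad \|P_{V_X}-P_V\|_F\le4f/\sigma_r . \tag{16}$$
The same bounds hold for $P_{U_X}-P_U$.

**Lemma 13.** *Apply (1) to $X=X_\star+E$ with $\eta\in[1/4,8/9]$ and $G=p^{-1}\Pi_\Omega E+W$. Suppose the rows and columns of $W$ have $\ell_1$ norm at most $w$, and put $\omega=\sqrt{\mu r}\,\Lambda w$. If $\rho,\omega\le\bar\rho$, then $\|E\|_\infty\le2\nu\rho$, and the new error satisfies $\rho(E^+)\le0.85\rho+C\omega$.*

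*Proof.* We use $n\nu^2\ge1$ and $\Lambda\ge\nu$ throughout. Lemma 10 gives
$$|E_{ij}|\le\nu|(EV)_i|+2\nu|b_j|, \tag{17}$$
which proves the first claim.

Put $H=P_TE$ and $G_1=p^{-1}\Pi_\Omega(a\widehat\Sigma^{-1}b^\top)+W$. Then $G=H+\mathcal DH+G_1$, and
$$E^+=E-\eta\mathcal A(H+\mathcal DH+G_1)+\mathfrak R,$$
$$\mathfrak R=-\eta G(P_{V_X}-P_V)-\eta(P_{U_X}-P_U)G+\eta^2GX^\dagger G .$$

**Linear terms.** We have $(H-\eta\mathcal AH)V=(1-\eta)HV-\eta P_UHV$ and $\|H-\eta\mathcal AH\|_F\le7f/9$. For $A\ge100$, it follows that $\rho(E-\eta\mathcal AH)\le0.8\rho$. Also $\rho(\mathcal AZ)\le3\rho(Z)$ for every $Z$.

Write $H=EVV^\top+Ub^\top$. By Lemma 9 and Cauchy–Schwarz, row $i$ of $(\mathcal DH)V$ has length at most
$$\delta|(EV)_i|+2\sqrt{\mu r}\,(\mathcal Q|b|)_i,$$
where $|b|$ is the vector of row lengths. By (3) and symmetry,
$$\rho(\mathcal DH)\le(2\delta+CC_1^{-1/2}+C/A)\rho\le\rho/100$$
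for large $C_1$ and $A$. Fix these two constants.

**Remaining terms.** Write $\|Z\|_\bullet=\|Z\|_{2,q}+A\Lambda\|Z\|_F$, so that $\rho(Z)\le\|ZV\|_\bullet+\|Z^\top U\|_\bullet$. Row $i$ of $G_1$ has $\ell_1$ norm at most $4n\rho|a_i|/\sigma_r+w$. Therefore
$$\|G_1V\|_\bullet\le C(c_0\rho+\omega),\qquad \Lambda\|GV\|_F\le C(\rho+\omega).$$

Let $\gamma$ be the vector of row $\ell_1$ norms of $G$. The degree bound and (17) give $\|\gamma\|_\bullet\le C(n\nu\rho+\omega/\nu)$. By (16), $\|P_{V_X}\|_{2,\infty}\le2\nu$. Bounding the three terms of $\mathfrak R$ in order,
$$\|\mathfrak RV\|_\bullet\le\frac{2\rho}{\sigma_r}\|\gamma\|_\bullet+\frac{C\rho}{\sigma_r}\|GV\|_F+\frac{4\nu}{\sigma_r}\|\gamma\|_\bullet\|GV\|_F\le Cc_0(\rho+\omega).$$
The transposed bounds are identical. Thus $\rho(E^+)\le(0.83+Cc_0)\rho+C\omega$, and we take $c_0$ small. ∎

*Proof of Theorem 2.* We use an observation from [1]. If $\zeta_{k+1}\ge\|X_k-X_\star\|_\infty$, no clean entry is flagged. Moreover,
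$$S_{k+1}-S_\star=\Pi_\Omega(X_\star-X_k)-\operatorname{clip}_{\zeta_{k+1}}(\Pi_\Omega(Y-X_k))$$
has entries of magnitude at most $2\zeta_{k+1}$. Hence $W=p^{-1}(S_{k+1}-S_\star)$ has row and column $\ell_1$ norms at most $w=2\alpha n\zeta_{k+1}$. The same holds at initialization, with $X_{-1}=0$.

**Initialization.** The matrix being truncated is $Z=p^{-1}\Pi_\Omega X_\star-W$, with $w\le2\alpha\mu r\sigma_1$. Put $\epsilon=\delta\sigma_1+w$. Then $\|Z-X_\star\|_2\le\epsilon$, so $E=X_0-X_\star$ satisfies $f\le3\sqrt r\,\epsilon\le\sigma_r/2$. Also $\sigma_r(Z)>\sigma_{r+1}(Z)$.

Since $X_0=ZP_{V_0}$,
$$EV=(Z-X_\star)V+ZN,\qquad N=(P_{V_0}-P_V)V .$$
The first term has rows of length at most $\nu\epsilon$. Next, $\|WN\|_{2,q}\le w\|N\|_{2,q}$. By Cauchy–Schwarz, row $i$ of $(p^{-1}\Pi_\Omega X_\star)N$ has length at most $2\sqrt{\mu r}\,\sigma_1(\mathcal Q|N|)_i$. Now (3) and (16) give
$$\|EV\|_{2,q}\le\Lambda\epsilon+\rho/4+C\kappa\Lambda f .$$
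Adding the transposed bound and rearranging yields $\rho\le C\kappa\Lambda\sqrt r\,\epsilon$. The hypotheses on $d$ and $\alpha$ make this at most $\bar\rho$.

**Induction.** Suppose $\rho(X_k-X_\star)\le0.9^k\bar\rho$. For $c_0\le1/4$, (17) gives $\|X_k-X_\star\|_\infty\le0.9^k\sigma_r/(2n)$. Any allowed threshold gives $w\le2\alpha\,0.9^k\sigma_r$. Since $\alpha(\mu r)^{3/2}\Gamma\le c$, the term $C\omega$ in Lemma 13 is at most $0.05\cdot0.9^k\bar\rho$. Hence $\rho(X_{k+1}-X_\star)\le0.9^{k+1}\bar\rho$. ∎

### F. Proofs of the propositions

*Proof of Proposition 4.* Put $m=\lfloor\alpha d\rfloor$ and $E=X_k-X_\star$, and write $G=p^{-1}\Pi_\Omega E+W$. Then $W$ has at most $3m$ nonzero entries in each row and column. If $m=0$, then $W=0$.

Consider an outlier that is not selected. Its residual is no larger in magnitude than those of $m$ clean entries in its row or in its column. The squared residuals of all such outliers therefore sum to at most $2\|\Pi_\Omega E\|_F^2$. Near $X_\star$, it follows that
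$$\|pW\|_F\le(1+\sqrt2)\|\Pi_\Omega E\|_F\le3\sqrt p\,\|E\|_F .$$
By Cauchy–Schwarz,
$$\|\mathcal AW\|_F\le2\sqrt{3m}\,\nu\|W\|_F\le11\sqrt{\alpha\mu r}\,\|E\|_F .$$
Now (1) and Lemma 10 give, uniformly in $S_\star$,
$$\|E^+\|_F\le\big(\tfrac12+\delta+6\sqrt{\alpha\mu r}\big)\|E\|_F+O(\|E\|_F^2).$$
This is at most $0.6\|E\|_F$ near $X_\star$. ∎

*Proof of Proposition 5.* Lemma 8 gives $\alpha K\ge20$. By (5) and the implicit function theorem, for small $\varepsilon$ the equation $f_1=0$ has a solution
$$X=X_\star+\varepsilon H^\circ+O(\varepsilon^2).$$
Take $S_\star=\varepsilon S^\circ$. The observed residuals of $X$ are at most $3\varepsilon$, while the oracle threshold is at least $4\varepsilon$. Thus nothing is clipped.

The matrix $GP_{V_X}+P_{U_X}G$ lies in the tangent space at $X$, on which $P_T$ is injective. Since $f_1=0$, this matrix vanishes. Taking its inner product with $G$ gives $GP_{V_X}=P_{U_X}G=0$. Neither factor moves. ∎

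## VI. Conclusion

With missing entries and adaptive outliers, replacing row and column sorting by a scalar threshold can cost polynomially many layers. For Gaussian factors with $r=\log^an$ and $d=\log^bn$, where $a>1$ and $b\ge5a$, the best admissible schedule locally needs $n^{a/(2b)+o(1)}$ layers per digit whenever $C\log n/d\le\alpha\le cr^{-3/2}$. A geometric tail attains this exponent.

Three cases remain open: bounded rank, schedules whose tails are not admissible, and convergence of the slow schedule from the spectral initialization.
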